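\documentclass[12pt]{article}
\usepackage[margin=2.45cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pO}{p_\theta^{ODE}}
\newcommand{\pS}{p_\theta^{SDE}}
\newcommand{\fO}{f_\theta^{ODE}}
\newcommand{\fS}{f_\theta^{SDE}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{A short proof of the Fokker--Planck bound on the ODE-SDE gap in score-based diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score-based diffusion model can be sampled with a stochastic differential equation (SDE) or with an ordinary differential equation (ODE), and for an imperfect network the two samplers disagree. Deveney, Stanczuk, Kreusser, Budd and Sch\"onlieb bounded the Wasserstein 2-distance between them, on a bounded domain, by a log-Fokker--Planck residual. We give a short, self-contained proof of their theorem. We compare each sampler with the density defined by the network itself, and we work with square roots of densities. No Gronwall argument, estimate of the score error or bound on derivatives is then needed. The resulting constant is explicit and depends on the network only through the oscillation of its potential. Two examples show that the square-root rate we obtain is the best uniform one, and that the ODE density needs a boundary condition which the original statement leaves implicit.
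\end{abstract}

\section{Introduction}

Score-based diffusion models generate data by reversing a noising process. The reversal can be carried out with an SDE or with the probability flow ODE, and the two have the same marginals when the score is exact \cite{song}. In practice the score is replaced by an approximation, here the gradient of a neural potential $u_\theta$, and the samplers have different densities $\pS$ and $\pO$.

The main theorem of Deveney, Stanczuk, Kreusser, Budd and Sch\"onlieb \cite[Theorem 1]{dev} explains this gap through the Fokker--Planck equation. Suppose that $u_\theta$ has the correct terminal and boundary values on a bounded domain $\Omega$, and that its mean squared log-Fokker--Planck residual $\tilde R$ is less than $\delta$. The theorem states that $W_2(\pO,\pS)<C\delta$, with $C$ independent of $\delta$. Its proof starts with an energy estimate for the nonlinear equation satisfied by $u_\theta-\log\pS$, which needs a lemma on the second derivatives of $\log\pS$ and Gronwall's inequality. From this it extracts a bound on the score error, feeds that into a second Gronwall argument in $H^{-1}$, and quotes a comparison between $H^{-1}$ and $W_2$.

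\textbf{Our contributions}: We give a proof that never estimates the score error. The density $p_\theta=e^{u_\theta}$ solves the linear equations of both samplers up to the same source term. One differentiation for each sampler shows that its square root is close to $\sqrt{p_\theta}$ in $L^2$, and a short duality argument converts this into
\[
W_2(\pO,\pS)\le K\tilde R^{1/2}
\]
with an explicit $K$. Apart from standard real analysis, the argument uses only Kantorovich duality and the Poincar\'e inequality on $\Omega$.

Two points in the original statement need care. First, the constant $C$ in \cite{dev} depends on the network, and in that sense our estimate implies $W_2<C\delta$. With a constant that is uniform over smooth bounded families of networks, the linear bound is false and our exponent $1/2$ is optimal. Secondly, the statement does not say what $\pO$ is on trajectories that cross $\partial\Omega$. We give it the boundary data already imposed on $\pS$ and $p_\theta$, and we show that the theorem can fail if these data are omitted.

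\subsection{Related work}

In \cite{lu} and \cite{lai}, the authors bound the Kullback--Leibler divergence between the data and the ODE sampler, using higher-order score errors and a score-Fokker--Planck residual respectively. The bound between the two samplers is due to \cite{dev}; all our comments on that paper concern its arXiv version of November 2023. Its energy estimate is extended to weighted norms in \cite{shi}, and a conditional version of its theorem, again based on an energy estimate for the log-density, is given in \cite[Theorem 3.1]{chen}. A stability result for uniformly small residuals appears in \cite[Theorem C.3]{ko}. We know of no earlier simplification of the proof in \cite{dev}.

The closest earlier work to our approach is \cite{nets}. There the authors use the fact, going back to \cite{vj}, that a prescribed density has the same residual however much Langevin noise is added to a flow. On $\R^d$ they bound the Kullback--Leibler divergence between a sampler and the prescribed density by the square root of a mean squared residual. Combined with a transport-entropy inequality, a bound of that form gives a fourth root in $W_2$. We start from the same fact, but use the Hellinger distance, which gives the sharp rate.

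Our other ingredients also have precedents. Taking square roots in a growth equation is standard in the geometry of the Hellinger distance \cite{mielke}, and our computation for the SDE is a relative entropy identity of the kind studied in \cite{mmp}. A bound of $W_2$ by the Hellinger distance, on manifolds of finite diameter under a Poincar\'e inequality, is due to Liu \cite[Theorem 1.5 and (1.2)]{liu}; see \cite{peyre} for the related $H^{-1}$ bound. We prove the version that we need directly, using Brenier's formula for the gradient of a Kantorovich potential \cite{brenier}.

\subsection{Outline}

Section \ref{sec:models} recalls the setting. The theorem is proved in Section \ref{sec:main}, with one auxiliary inequality in Appendix \ref{app}. Section \ref{sec:examples} contains the two examples, which are not needed for the proof.

\section{Score-based diffusion models}\label{sec:models}

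\subsection{Assumptions and notation}

We keep those assumptions of \cite{dev} that concern the objects in the theorem.

\begin{assumptions}\label{ass}
The drift $f\colon\R^d\times[0,T]\to\R^d$ and the potential $u_\theta\colon\R^d\times[0,T]\to\R$ are smooth, and $f$ and $\nabla u_\theta$ grow at most linearly in $x$, uniformly in time. The coefficient $g\colon[0,T]\to(0,\infty)$ is smooth. The prior $\pi$ is a smooth probability density with finite second moment. The set $\Omega\subset\R^d$ is a bounded domain (open and connected) with smooth boundary.
\end{assumptions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $p_\theta=e^{u_\theta}$. Let $D$ be the diameter of $\Omega$ and $P$ its Poincar\'e constant, so that $\|\varphi\|\le P\|\nabla\varphi\|$ for all $\varphi\in H^1(\Omega)$ with $\int_\Omega\varphi\,dx=0$.

As in \cite{dev}, $W_2$ is the Wasserstein 2-distance between probability measures on $\Omega$. A density restricted to $\Omega$ need not have unit mass, so the arguments of $W_2$ are understood to be divided by their masses. Densities are not rescaled anywhere else.

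\subsection{Approximate particle dynamics}

The noising process is $dx_s=f(x_s,s)\,ds+g(s)\,dW_s$. The two samplers draw $x_T$ from $\pi$ and run backwards in time according to
\[
dx_s=\fS(x_s,s)\,ds+g(s)\,d\bar W_s
\qquad\text{and}\qquad
\frac{dx_s}{ds}=\fO(x_s,s),
\]
where $\bar W$ is a reverse-time Brownian motion and
\[
\fS=f-g^2\nabla u_\theta,\qquad \fO=f-\tfrac12g^2\nabla u_\theta .
\]
Fix $t\in[0,T)$. For $s\in[t,T]$, let $X_s(x)$ be the solution of the ODE with $X_t(x)=x$. By Assumptions \ref{ass}, $X_s$ is a diffeomorphism of $\R^d$. Its Jacobian determinant $J_s$ satisfies Liouville's formula
\begin{equation}\label{eq:liouville}
\partial_sJ_s=(\nabla\cdot\fO)(X_s,s)\,J_s,\qquad J_t=1 .
\end{equation}

\subsection{Mean-field equations}\label{sec:meanfield}

The density of the SDE sampler solves the approximate Fokker--Planck equation
\begin{equation}\label{eq:fp}
\partial_s\pS+\nabla\cdot(\fS\pS)+\tfrac12g^2\Delta\pS=0 .
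\end{equation}
As in \cite{dev}, $\pS$ is a positive classical solution on $\overline\Omega\times[0,T]$. Its terminal value is $\pi$, and its Dirichlet data $p_B^{SDE}$ are the values on $\partial\Omega$ of the sampler's density on $\R^d$.

The density of the ODE sampler is given by the change of variables formula. For $x\in\Omega$, let $\sigma=\sigma(x)$ be the first time $s\in[t,T]$ at which $X_s(x)\in\partial\Omega$, with $\sigma=T$ if there is none. Then
\begin{equation}\label{eq:ode}
\pO(x,t)=
\begin{cases}
\pi(X_T(x))\,J_T(x)&\text{if }\sigma=T,\\
p_B^{SDE}(X_\sigma(x),\sigma)\,J_\sigma(x)&\text{if }\sigma<T.
\end{cases}
\end{equation}
This function is positive and bounded, and it is measurable because $\sigma$ is lower semicontinuous. The first line is the usual likelihood formula \cite{song}. The second concerns only particles that enter $\Omega$ during sampling. It makes explicit something used in Step II of the proof in \cite{dev}, where $\pS-\pO$ is integrated along trajectories from the value zero, with no contribution from $\partial\Omega$. Section \ref{sec:boundary} shows that it cannot simply be dropped.

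\subsection{The log-Fokker--Planck residual}

The residual of \cite{dev} is
\[
\tilde R=\tilde R(\theta,u_\theta,t)=\frac1{(T-t)\Vol(\Omega)}\int_t^T\|r(\cdot,s)\|^2\,ds,
\]
where
\[
r=\partial_su_\theta+\nabla\cdot f+f\cdot\nabla u_\theta-\tfrac12g^2|\nabla u_\theta|^2-\tfrac12g^2\Delta u_\theta .
\]
Let $\cL v=\partial_sv+\nabla\cdot(\fO v)$ be the continuity operator of the ODE. Since $\nabla p_\theta=p_\theta\nabla u_\theta$ and $\fS=\fO-\frac12g^2\nabla u_\theta$, the definition of $r$ and equation \eqref{eq:fp} can be written as
\begin{equation}\label{eq:key}
\cL p_\theta=r\,p_\theta,\qquad
\cL\pS=-\tfrac12g^2\,\nabla\cdot\Big(p_\theta\nabla\frac{\pS}{p_\theta}\Big).
\end{equation}

\section{Theoretical results on the ODE-SDE gap}\label{sec:main}

We now prove the theorem of \cite{dev}, together with a sharp quantitative form of it.

\begin{theorem}\label{thm}
Let Assumptions \ref{ass} hold, let $t\in[0,T)$, and let $\pS$ and $\pO$ be as in Section \ref{sec:meanfield}. Suppose that
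\begin{equation}\label{eq:bc}
u_\theta(\cdot,T)=\log\pi\ \text{ on }\Omega,\qquad
u_\theta=\log p_B^{SDE}\ \text{ on }\partial\Omega\times[0,T].
\end{equation}
Put $\kappa=\max p_\theta/\min p_\theta$, with both extrema taken over $\overline\Omega\times[t,T]$. Then
\begin{equation}\label{eq:main}
W_2\big(\pO(\cdot,t),\pS(\cdot,t)\big)\le K\,\tilde R(\theta,u_\theta,t)^{1/2},
\qquad K=2(T-t)(D+4P)\,\kappa .
\end{equation}
In particular, there is a constant $C>0$, depending on the network but not on $\delta$, such that $\tilde R(\theta,u_\theta,t)<\delta$ implies $W_2\big(\pO(\cdot,t),\pS(\cdot,t)\big)<C\delta$.
\end{theorem}

\begin{proof}
In Step I we show that both $\rho=\pO$ and $\rho=\pS$ satisfy
\begin{equation}\label{eq:hell}
\big\|\sqrt{p_\theta(\cdot,t)}-\sqrt{\rho(\cdot,t)}\big\|\le\frac12\int_t^T\big\|(r\sqrt{p_\theta})(\cdot,s)\big\|\,ds .
\end{equation}
In Step II we pass to $W_2$.

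\medskip\noindent\textbf{Step I:} \emph{The ODE.} Fix $x\in\Omega$ and let $m(s)=p_\theta(X_s(x),s)J_s(x)$. By \eqref{eq:liouville} and \eqref{eq:key}, $m'=r(X_s(x),s)\,m$. Moreover $m(t)=p_\theta(x,t)$, while $m(\sigma)=\pO(x,t)$ by \eqref{eq:ode} and \eqref{eq:bc}. Integrating the derivative of $\sqrt m$ gives
\[
\sqrt{\pO(x,t)}-\sqrt{p_\theta(x,t)}
=\frac12\int_t^T\mathbf 1_{\{s<\sigma(x)\}}\,(r\sqrt{p_\theta})(X_s(x),s)\,\sqrt{J_s(x)}\,ds .
\]
Since $X_s(x)\in\Omega$ for $s<\sigma(x)$, the substitution $y=X_s(x)$ shows that the integrand has $L^2(\Omega)$-norm at most $\|(r\sqrt{p_\theta})(\cdot,s)\|$. Minkowski's inequality gives \eqref{eq:hell}.

\emph{The SDE.} Let $\rho=\pS$, $h=\sqrt{\rho/p_\theta}$ and $e=\sqrt{p_\theta}-\sqrt\rho$. The product rule gives $2\cL\sqrt{p_\theta\rho}=h\,\cL p_\theta+h^{-1}\cL\rho$. Hence, by \eqref{eq:key},
\[
\cL(e^2)=(1-h)\,\cL p_\theta+(1-h^{-1})\,\cL\rho
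=r\sqrt{p_\theta}\,e-g^2(1-h^{-1})\,\nabla\cdot(p_\theta h\nabla h).
\]
By \eqref{eq:bc}, $e=0$ and $h=1$ on $\partial\Omega$. Integration by parts over $\Omega$ therefore produces no boundary terms, and
\[
\frac{d}{ds}\|e\|^2=\int_\Omega r\sqrt{p_\theta}\,e\,dx+g^2\int_\Omega\frac{p_\theta|\nabla h|^2}{h}\,dx
\ \ge\ -\|r\sqrt{p_\theta}\|\,\|e\| .
\]
Thus $-\frac d{ds}(\|e\|^2+\eta)^{1/2}\le\frac12\|r\sqrt{p_\theta}\|$ for every $\eta>0$. We integrate over $[t,T]$, use $e(\cdot,T)=0$ and let $\eta\to0$ to obtain \eqref{eq:hell}.

\medskip\noindent\textbf{Step II:} By the Cauchy--Schwarz inequality in $s$, the right-hand side of \eqref{eq:hell} is at most
\[
\tfrac12(T-t)\big(\Vol(\Omega)\,\tilde R\,\max p_\theta\big)^{1/2}
\le\tfrac12(T-t)\,(\kappa\tilde R)^{1/2}\,\big\|\sqrt{p_\theta(\cdot,t)}\big\| .
\]
Lemma \ref{lem} in Appendix \ref{app}, with $q=p_\theta(\cdot,t)$, now gives $W_2(p_\theta(\cdot,t),\rho(\cdot,t))\le\frac12K\tilde R^{1/2}$ for both choices of $\rho$. The triangle inequality proves \eqref{eq:main}. For the last assertion, take $C=K\tilde R^{-1/2}$ if $\tilde R>0$, and $C=1$ if $\tilde R=0$.
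\end{proof}

\begin{remark}
For a single network the linear bound says little, since its constant may depend on that network. This is also the case in \cite{dev}, where $C$ involves bounds on $\nabla\cdot\fS$, $\Delta u_\theta$, $\pS$ and $\Delta\log\pS$. The quantitative content lies in \eqref{eq:main}: the gap tends to zero with the residual along any family of networks that satisfies \eqref{eq:bc} and is uniformly bounded on $\overline\Omega\times[t,T]$.

The square root is not a loss relative to \cite{dev}. Step I there bounds the time integral of the \emph{squared} norm of the score error by $C\delta$, whereas Step II needs the integral of the norm itself, for which this gives order $\delta^{1/2}$. Section \ref{sec:rate} shows that no argument can do better.
\end{remark}

\begin{remark}
One could instead read the original statement as using $\rho_0=\pO(\cdot,t)\mathbf 1_{\{\sigma=T\}}$, with no inflow, and as presupposing that $\rho_0$ and $\pS(\cdot,t)$ have equal mass. This reading is covered too. At time $t$ we then have
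\[
\big\|\sqrt{\pO}-\sqrt{\rho_0}\big\|^2=\int_\Omega(\pO-\pS)\,dx=O(\tilde R^{1/2}+\tilde R)
\]
by \eqref{eq:hell} and the Cauchy--Schwarz inequality. Step II gives $W_2(\rho_0,\pS(\cdot,t))=O(\tilde R^{1/4}+\tilde R^{1/2})$, and the bound $C\delta$ follows as before.
\end{remark}

\section{Examples}\label{sec:examples}

In both examples $d=1$, $\Omega=(-1,1)$, $g=1$, $t=0$ and $T=1$. Primes denote derivatives in $x$.

\subsection{The uniform rate is a square root}\label{sec:rate}

Take $f(x)=-x$ and $\pi(x)\propto e^{-x^2}$. Choose an odd function $\chi\in C_c^\infty(\Omega)$ with $I=\int x\chi\,dx>0$. In the reverse time $\tau=1-s$, and for small $\varepsilon>0$, define
\[
\rho=\pi+\varepsilon\tau^2\chi',\qquad
u_\theta=\tfrac12\log(\pi\rho)-2\varepsilon\tau\int_{-\infty}^x\frac\chi\rho\,dy .
\]
Then $\fS\rho+\frac12\rho'=2\varepsilon\tau\chi$, whose $x$-derivative is $\partial_\tau\rho$. Thus $\rho$ solves \eqref{eq:fp} on $\R$, and $\pS=\rho$. Because $\chi/\rho$ is odd, $u_\theta=\log\pi=\log\rho$ outside a compact subset of $\Omega$. The same equalities hold at $\tau=0$, so \eqref{eq:bc} is satisfied.

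The reverse-time velocity of the ODE is
\[
-\fO=\frac14\Big(\log\frac\rho\pi\Big)'-\varepsilon\tau\frac\chi\rho
=\varepsilon\Big[\frac{\tau^2}4\Big(\frac{\chi'}\pi\Big)'-\tau\frac\chi\pi\Big]+O(\varepsilon^2).
\]
It vanishes near $\partial\Omega$. Hence no trajectory crosses the boundary, and both densities have mass $\int_\Omega\pi\,dx<1$ on $\Omega$. A particle starting at $x$ is displaced by $\varepsilon[\frac1{12}(\chi'/\pi)'-\frac12\chi/\pi]+O(\varepsilon^2)$, uniformly in $x$. Since $\int2x\pi\,(\chi'/\pi)'\,dx=-8I$, at time $t=0$ we find
\[
\int_\Omega x^2(\pO-\pi)\,dx=-\tfrac53\varepsilon I+O(\varepsilon^2),\qquad
\int_\Omega x^2(\pS-\pi)\,dx=-2\varepsilon I .
\]
The function $x^2$ is 2-Lipschitz on $\Omega$, so $W_2(\pO(\cdot,0),\pS(\cdot,0))\ge\varepsilon I/6-O(\varepsilon^2)$.

On the other hand, $u_\theta-\log\pi$ is $O(\varepsilon)$ in every $C^k$-norm, and $\log\pi$ has zero residual. Therefore $\tilde R=O(\varepsilon^2)$. No bound $W_2\le C\tilde R^\alpha$ with $\alpha>1/2$ can hold with a single constant along this family.

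\subsection{The ODE density needs boundary data}\label{sec:boundary}

Let $\rho(\cdot,s)$ be the centred Gaussian density of variance $1+s$, and let $\pi=\rho(\cdot,1)$. Choose a smooth even function $w$ that vanishes on $[-1,1]$ and has a bounded, positive derivative on $(1,\infty)$. Set $f=w'$ and $u_\theta=\log\rho+w$. Then $\fS=-(\log\rho)'$, so $\pS=\rho$. On $\overline\Omega$ we have $f=0$ and $p_\theta=\rho$, so \eqref{eq:bc} holds and $\tilde R=0$. The ODE has drift
\[
\fO=\frac{x}{2(1+s)}+\frac{w'}2 .
\]
Hence $X_1$ is odd and increasing, $X_1(x)=\sqrt2\,x$ for $|x|\le1/\sqrt2$, and $X_1(1)>\sqrt2$.

Suppose that we ignore the second line of \eqref{eq:ode} and simply transport the prior to time $0$. The resulting density equals $\rho(\cdot,0)$ for $|x|<1/\sqrt2$. If only $\pi|_\Omega$ is transported, it vanishes on the rest of $\Omega$. If all of $\pi$ is transported, its mass on $\Omega$ is
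\[
\int_{|y|<X_1(1)}\pi\,dy>\int_{|y|<\sqrt2}\pi\,dy=\int_\Omega\rho(x,0)\,dx .
\]
In neither case is it proportional to $\pS(\cdot,0)$ on $\Omega$. The gap is then positive, although $\tilde R<\delta$ for every $\delta>0$.

\section{Conclusions}

The log-Fokker--Planck residual is the rate at which $p_\theta$ creates or destroys mass relative to either sampler. It therefore bounds the Hellinger distance from $p_\theta$ to each of them, and the theorem of \cite{dev} follows from a static transport inequality and the triangle inequality. This argument gives the optimal uniform rate, with a constant that involves neither $f$, nor $g$, nor any derivative of the network.

\appendix
\section{Upper bound on $W_2$ by the Hellinger distance}\label{app}

Step II uses the following form of an inequality of Liu \cite{liu}, which we prove in full.

\begin{lemma}\label{lem}
Let $q,\rho\ge0$ be integrable functions of positive mass on $\Omega$, with $\sup q\le\kappa\inf q$. Then
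\[
W_2(q,\rho)\le2(D+4P)\sqrt\kappa\;\frac{\|\sqrt q-\sqrt\rho\|}{\|\sqrt q\|}.
\]
\end{lemma}

\begin{proof}
Nonzero vectors in a normed space satisfy $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Applying this to $\sqrt q$ and $\sqrt\rho$, and noting that $\kappa\ge1$, we see that it suffices to prove $W\le(D+4P\sqrt\kappa)\|e\|$ for probability densities, where $W=W_2(q,\rho)$ and $e=\sqrt q-\sqrt\rho$.

Kantorovich duality on the compact set $\overline\Omega$ \cite[Theorem 5.10]{villani} provides an optimal coupling $\gamma$ of $q$ and $\rho$, and continuous functions $\varphi,\psi$, such that
\[
\varphi(x)=\min_{y\in\overline\Omega}\big(|x-y|^2-\psi(y)\big),\qquad
\varphi(x)+\psi(y)=|x-y|^2\quad\gamma\text{-a.e.}
\]
The first formula shows that $\psi\le-\varphi$, and that $\varphi$ is Lipschitz with oscillation at most $D^2$. After adding opposite constants to $\varphi$ and $\psi$, we have $\int_\Omega\varphi\,dx=0$ and hence $|\varphi|\le D^2$.

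For $\gamma$-almost every $(x,y)$, the point $x$ lies in $\Omega$, minimises $|\cdot-y|^2-\varphi$, and is a point of differentiability of $\varphi$ by Rademacher's theorem. Thus $\nabla\varphi(x)=2(x-y)$, and so $\|\sqrt q\,\nabla\varphi\|=2W$. The Poincar\'e inequality gives $\|\sqrt q\,\varphi\|\le2P\sqrt\kappa\,W$. Since $q-\rho=2\sqrt q\,e-e^2$, we obtain
\[
W^2=\int_\Omega(\varphi q+\psi\rho)\,dx\le\int_\Omega\varphi\,(q-\rho)\,dx\le4P\sqrt\kappa\,W\|e\|+D^2\|e\|^2 .
\]
If $W\le D\|e\|$ we are done. Otherwise the last term is at most $DW\|e\|$, and we divide by $W$.
\end{proof}

\end{document}
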